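# A Short Proof of Sparse Recovery with Pre-Gaussian Random Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let the entries of an $m\times N$ matrix be independent copies of a nonzero pre-Gaussian random variable. We give a short, self-contained proof that, if $m\ge Cs\ln(eN/s)$, then with probability at least $1-e^{-cm}$ all $s$-sparse vectors are recovered by $\ell_q$-minimization for all $0<q\le 1$. The constants $c$ and $C$ are explicit and depend only on the distribution. This contains a theorem of Foucart and Lai. The main step is a comparison inequality obtained by applying $e^t\ge 1+t$ to one row at a time.

## 1 Introduction

A basic task in Compressed Sensing is to identify a vector $\mathbf x\in\mathbb R^N$ from $m\ll N$ measurements $\mathbf y=A\mathbf x$, knowing that $\mathbf x$ is $s$-sparse, i.e., has at most $s$ nonzero entries. Given $0<q\le1$, one attempts this by solving

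$$\underset{\mathbf z\in\mathbb R^N}{\text{minimize}}\ \|\mathbf z\|_q\quad\text{subject to } A\mathbf z=\mathbf y. \tag{P$_q$}$$

For $q=1$ and Gaussian matrices, the success of this strategy goes back to Candès and Tao [2] and to Donoho [4]. We are concerned with matrices whose entries are only *pre-Gaussian*, meaning that they are distributed as a random variable $\xi$ such that, for some $b>0$,

$$\mathbf E\,\xi=0\qquad\text{and}\qquad \mathbf E|\xi|^k\le k!\,b^k\quad\text{for all integers }k\ge1. \tag{1}$$

Such matrices need not have the classical Restricted Isometry Property when $m$ is of order $s\ln(N/s)$, see [1]. Foucart and Lai nevertheless proved in [6, Theorem 1.1] that this many measurements suffice if $\xi$ has an even density and $q\le 1/3$. The journal version [7] of their paper reaches $q=1$; see also [5] and [11, Theorem 7.3]. The proofs in [6, 7] pass through a modified isometry property. They require a two-sided concentration inequality for each vector, a net for each support, an extension from the nets to all sparse vectors, and a decomposition of null vectors into blocks.

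The shortest other route known to us is the small-ball method of Koltchinskii and Mendelson [12, 16], surveyed in [18]. It was applied to sparse recovery by Lecué and Mendelson [13] and by Dirksen, Lecué, and Rauhut, whose result [3, Corollary 5.3] covers pre-Gaussian entries, as well as heavier tails that we do not treat. That route relies on symmetrization, the contraction principle, the bounded differences inequality, the Paley–Zygmund inequality, and estimates for moments and order statistics of independent sums.

We prove the following theorem without any of these tools. Apart from the explicit constants, the statement is known from the works above, and our contribution is the proof.

**Theorem 1.1** *Let the entries of an $m\times N$ matrix $A$ be independent copies of a random variable $\xi$ satisfying (1) and $\mathbf E\,\xi^2>0$, and set $c:=\big(\mathbf E\,\xi^2/(40b^2)\big)^4$. Let $1\le s\le N$ be an integer such that*

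$$m\ge \frac2c\, s\ln(eN/s). \tag{2}$$

*Then, with probability at least $1-e^{-cm}$, for every $0<q\le1$, every $s$-sparse $\mathbf x\in\mathbb R^N$ is the unique solution of $(\mathrm P_q)$ with $\mathbf y=A\mathbf x$. In particular, this holds if $s\le N/2$ and $m\ge (5/c)\,s\ln(N/s)$.*

The last sentence gives [6, Theorem 1.1], with no need for symmetry, a density, or $q\le1/3$. The condition $s\le N/2$ is not written in [6], but recovery from an underdetermined system is impossible without it, see Remark 5.1.

The proof shows that $\ker A$ misses a certain compact set $T$. It rests on the inequality

$$\mathbf E\max_{\mathbf v\in T}e^{-\|A\mathbf v\|_1}\ \le\ (1+\mu)^{-m}\ \mathbf E\max_{\mathbf v\in T}e^{\langle \mathbf a_1+\cdots+\mathbf a_m,\mathbf v\rangle}, \tag{3}$$

where $\mathbf a_1,\dots,\mathbf a_m$ are the rows of $A$, $\mu$ is a lower bound for $\mathbf E\langle\mathbf a_i,\mathbf v\rangle_+$ on $T$, and $t_+:=\max(t,0)$. The left-hand side dominates the probability that $\ker A$ meets $T$. The right-hand side involves a single random vector with independent coordinates, so it can be estimated by a computation in one variable. Section 2 records two moment bounds, Section 3 proves (3), Section 4 estimates its right-hand side, and Section 5 concludes. No result from the references is used in the proofs.

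We are not aware of an earlier statement of (3), but the ideas around it have clear precedents. Weighing a lower bound on marginals against the supremum of a linear process is the scheme of the small-ball method, notably in [16], and has a Gaussian ancestor in Gordon's escape theorem [8]. Changing one variable at a time is Lindeberg's device, which also underlies the usual proof of the contraction principle [14]. The rounding in Section 4 is related to Maurey's empirical method [17] and to Makovoz's proof of the Garnaev–Gluskin inequality [15]. Lemma 5.1 is standard and combines observations found in [9] and [10].

## 2 Preliminaries

Dividing $A$ by $2b$ changes neither the constant $c$ nor the solutions of $(\mathrm P_q)$ with $\mathbf y=A\mathbf x$. We therefore assume from now on that $b=1/2$, and we put

$$\lambda:=\sqrt c=\frac{(\mathbf E\,\xi^2)^2}{100}.$$

Since (1) gives $\mathbf E\,\xi^2\le1/2$, we have $0<\lambda\le1/400$.

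**Lemma 2.1** *If $\mathbf a$ is a row of $A$, then*

$$\mathbf E\,e^{t\xi}\le e^{t^2/2}\qquad\text{for all }|t|\le1, \tag{4}$$

$$\mathbf E\langle\mathbf a,\mathbf v\rangle_+\ge10\lambda\|\mathbf v\|_2\qquad\text{for all }\mathbf v\in\mathbb R^N. \tag{5}$$

**Proof.** For $|t|\le1$, expanding the exponential and using (1) gives

$$\mathbf E\,e^{t\xi}\le1+\sum_{k\ge2}(|t|/2)^k\le1+t^2/2\le e^{t^2/2}.$$

For (5), we may assume $\|\mathbf v\|_2=1$. Let $X:=\langle\mathbf a,\mathbf v\rangle$. By (4) and independence, $\mathbf E\,e^{\pm X}\le\sqrt e$. Since $|t|^3\le(3/e)^3e^{|t|}\le3\cosh t$ for all real $t$, we get $\mathbf E|X|^3\le3\sqrt e\le5$. The Cauchy–Schwarz inequality and $\mathbf EX=0$ now yield

$$100\lambda=(\mathbf EX^2)^2\le\mathbf E|X|^3\,\mathbf E|X|\le5\,\mathbf E|X|=10\,\mathbf EX_+.\qquad\blacksquare$$

## 3 Row-by-Row Comparison

The main step holds for any matrix with independent rows.

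**Theorem 3.1** *Let $A$ be a random matrix with independent rows $\mathbf a_1,\dots,\mathbf a_m$, let $T\subseteq\mathbb R^N$ be nonempty and compact, and let $\mu\ge0$. If $\mathbf E\langle\mathbf a_i,\mathbf v\rangle_+\ge\mu$ for all $i$ and all $\mathbf v\in T$, then (3) holds.*

**Proof.** For $0\le k\le m$, define

$$W_k:=\max_{\mathbf v\in T}\ \exp\Big(-\sum_{i\le k}|\langle\mathbf a_i,\mathbf v\rangle|+\sum_{i>k}\langle\mathbf a_i,\mathbf v\rangle\Big).$$

Inequality (3) reads $\mathbf EW_0\ge(1+\mu)^m\,\mathbf EW_m$, so it suffices to prove $\mathbf EW_{k-1}\ge(1+\mu)\,\mathbf EW_k$ for $1\le k\le m$.

Fix all rows except $\mathbf a_k$. Let $w(\mathbf v)$ be the above exponential with the term $i=k$ left out, so that

$$W_{k-1}=\max_{\mathbf v\in T}w(\mathbf v)\,e^{\langle\mathbf a_k,\mathbf v\rangle},\qquad W_k=\max_{\mathbf v\in T}w(\mathbf v)\,e^{-|\langle\mathbf a_k,\mathbf v\rangle|}.$$

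Choose a maximizer $\mathbf u$ of $w$ on $T$. This choice does not involve $\mathbf a_k$. From $e^t\ge1+t$ and $w(\mathbf u)\ge W_k$, we obtain

$$W_{k-1}\ge w(\mathbf u)\big(1+\langle\mathbf a_k,\mathbf u\rangle\big)\ge W_k+w(\mathbf u)\langle\mathbf a_k,\mathbf u\rangle.$$

We also have $W_{k-1}\ge W_k$, because $e^t\ge e^{-|t|}$. Together, these two bounds say that

$$W_{k-1}\ge W_k+w(\mathbf u)\langle\mathbf a_k,\mathbf u\rangle_+.$$

Taking the expectation $\mathbf E_k$ over $\mathbf a_k$ alone, and using $w(\mathbf u)\ge W_k$ again, we find

$$\mathbf E_kW_{k-1}\ge\mathbf E_kW_k+\mu\,w(\mathbf u)\ge(1+\mu)\,\mathbf E_kW_k.$$

It remains to integrate the two outer terms over the other rows. $\blacksquare$

## 4 Exponential Moment for the Sum of the Rows

We return to the matrix of Theorem 1.1 and consider the nonempty compact set

$$T:=\big\{\mathbf v\in\mathbb R^N:\ \|\mathbf v\|_2=\lambda,\ \ \|\mathbf v\|_1\le2\lambda\sqrt s\,\big\}. \tag{6}$$

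**Lemma 4.1** *If (2) holds, then $\mathbf g:=\mathbf a_1+\cdots+\mathbf a_m$ satisfies*

$$\mathbf E\max_{\mathbf v\in T}e^{\langle\mathbf g,\mathbf v\rangle}\le e^{4\lambda^2m}.$$

**Proof.** Let $\delta:=\lambda/\sqrt s$ and $G:=\delta\mathbb Z\cap[-1,1]$. As $\lambda+\delta\le1$, each $t\in[-\lambda,\lambda]$ lies between two consecutive points $z'<z''$ of $G$. For any $y\in\mathbb R$, the parabola $z\mapsto yz-mz^2$ exceeds its chord over $[z',z'']$ at the point $t$ by $m(t-z')(z''-t)$. This is at most $m\delta|t|$, because $t-z'$ and $z''-t$ are at most $\delta$ and, since $0\in G$, one of them is at most $|t|$. Hence

$$yt\le mt^2+m\delta|t|+\max_{z\in G}\,(yz-mz^2).$$

Given $\mathbf v\in T$, we apply this with $y=g_j$ and $t=v_j$, sum over $j$, and exponentiate. Since $\|\mathbf v\|_2^2+\delta\|\mathbf v\|_1\le3\lambda^2$, we obtain

$$\max_{\mathbf v\in T}e^{\langle\mathbf g,\mathbf v\rangle}\le e^{3\lambda^2m}\prod_{j=1}^N\ \sum_{z\in G}e^{g_jz-mz^2}.$$

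The column sums $g_j$ are independent, and (4) gives $\mathbf E\,e^{g_jz}\le e^{mz^2/2}$ for $z\in G$. Moreover, (2) says that $\rho:=e^{-m\delta^2/2}\le s/(eN)$, so in particular $\rho\le1/2$. The expectation of the product is thus at most

$$\Big(\sum_{k\in\mathbb Z}\rho^{k^2}\Big)^N\le\Big(1+\frac{2\rho}{1-\rho}\Big)^N\le e^{4\rho N}\le e^{2s}\le e^{\lambda^2m},$$

where the last step uses (2) once more. $\blacksquare$

## 5 Sparse Recovery

The following deterministic fact explains the choice of $T$.

**Lemma 5.1** *If $\ker A$ does not meet the set (6), then, for every $0<q\le1$, every $s$-sparse $\mathbf x$ is the unique solution of $(\mathrm P_q)$ with $\mathbf y=A\mathbf x$.*

**Proof.** Suppose instead that $\|\mathbf x+\mathbf v\|_q\le\|\mathbf x\|_q$ for some nonzero $\mathbf v\in\ker A$. Let $S$ be a set of $s$ indices containing the support of $\mathbf x$, let $\overline S$ be its complement, and let $\mathbf v_S$ denote $\mathbf v$ with its entries outside $S$ set to zero. The triangle inequality for $\|\cdot\|_q^q$ gives

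$$\|\mathbf x\|_q^q\ge\|\mathbf x+\mathbf v_S\|_q^q+\|\mathbf v_{\overline S}\|_q^q\ge\|\mathbf x\|_q^q-\|\mathbf v_S\|_q^q+\|\mathbf v_{\overline S}\|_q^q.$$

Thus $\|\mathbf v_{\overline S}\|_q^q\le\|\mathbf v_S\|_q^q$. This remains true when $S$ is replaced by the indices of $s$ entries of $\mathbf v$ of largest modulus. After this replacement, let $\theta:=\min_{j\in S}|v_j|$. Either $\theta=0$, so that $\mathbf v_{\overline S}=0$, or

$$\|\mathbf v_{\overline S}\|_1\le\theta^{1-q}\|\mathbf v_{\overline S}\|_q^q\le\theta^{1-q}\|\mathbf v_S\|_q^q\le\|\mathbf v_S\|_1.$$

In both cases $\|\mathbf v\|_1\le2\|\mathbf v_S\|_1\le2\sqrt s\,\|\mathbf v\|_2$. Hence $\lambda\mathbf v/\|\mathbf v\|_2\in T\cap\ker A$, a contradiction. $\blacksquare$

**Proof of Theorem 1.1.** By (5), Theorem 3.1 applies to the set (6) with $\mu=10\lambda^2$. Together with Lemma 4.1 and the inequality $1+t\ge e^{t/2}$ for $0\le t\le1$, it gives

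$$\mathbf P(T\cap\ker A\ne\emptyset)\le\mathbf E\max_{\mathbf v\in T}e^{-\|A\mathbf v\|_1}\le(1+10\lambda^2)^{-m}e^{4\lambda^2m}\le e^{-\lambda^2m}=e^{-cm}.$$

Lemma 5.1 yields the main assertion. For the last one, note that $s\le N/2$ implies $\ln(eN/s)\le(1+1/\ln2)\ln(N/s)\le\frac52\ln(N/s)$. $\blacksquare$

**Remark 5.1** The range $s>N/2$ is degenerate. If $m<N$, take a nonzero $\mathbf v\in\ker A$ and let $S$ index $s$ of its entries of largest modulus. Then $A\mathbf v_S=A(-\mathbf v_{\overline S})$ and $\|\mathbf v_{\overline S}\|_q<\|\mathbf v_S\|_q$, so recovery of $\mathbf v_S$ fails, whatever the matrix. If $m\ge N$ and $\xi$ has a density, as is assumed in [6], then $A$ is almost surely injective and recovery is trivial. Thus no valid case of [6, Theorem 1.1] is left out.

**Remark 5.2** The proof also gives a quantitative estimate of the kind used for noisy measurements. Under (2) and with $b=1/2$, Markov's inequality shows that $\min_{\mathbf v\in T}\|A\mathbf v\|_1\ge\lambda^2m/2$ with probability at least $1-e^{-cm/2}$. On this event, distinguishing whether or not $\|\mathbf v\|_1\le2\sqrt s\,\|\mathbf v\|_2$, we obtain

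$$\|\mathbf v\|_2\le\frac{\|\mathbf v\|_1}{2\sqrt s}+\frac{2}{\lambda m}\|A\mathbf v\|_1\qquad\text{for all }\mathbf v\in\mathbb R^N.$$

## References

[1] Adamczak, R., A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann, Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling, Constr. Approx., 34 (2011), 61–88.

[2] Candès, E. and T. Tao, Decoding by linear programming, IEEE Trans. Inf. Theory, 51 (2005), 4203–4215.

[3] Dirksen, S., G. Lecué, and H. Rauhut, On the gap between RIP-properties and sparse recovery conditions, arXiv:1504.05073.

[4] Donoho, D., For most large underdetermined systems of linear equations the minimal $\ell_1$-norm solution is also the sparsest solution, Comm. Pure Appl. Math., 59 (2006), 797–829.

[5] Foucart, S., Stability and robustness of $\ell_1$-minimizations with Weibull matrices and redundant dictionaries, Linear Algebra Appl., 441 (2014), 4–21.

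[6] Foucart, S. and M.-J. Lai, Sparse recovery with pre-Gaussian random matrices, preprint, August 7, 2009.

[7] Foucart, S. and M.-J. Lai, Sparse recovery with pre-Gaussian random matrices, Studia Math., 200 (2010), 91–102.

[8] Gordon, Y., On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, 1988, 84–106.

[9] Gribonval, R. and M. Nielsen, Highly sparse representations from dictionaries are unique and independent of the sparseness measure, Appl. Comput. Harmon. Anal., 22 (2007), 335–355.

[10] Kashin, B. S. and V. N. Temlyakov, A remark on compressed sensing, Math. Notes, 82 (2007), 748–755.

[11] Koltchinskii, V., *Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems*, Lecture Notes in Math. 2033, Springer, 2011.

[12] Koltchinskii, V. and S. Mendelson, Bounding the smallest singular value of a random matrix without concentration, arXiv:1312.3580.

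[13] Lecué, G. and S. Mendelson, Sparse recovery under weak moment assumptions, J. Eur. Math. Soc., 19 (2017), 881–904.

[14] Ledoux, M. and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[15] Makovoz, Y., A simple proof of an inequality in the theory of $n$-widths, Constructive Theory of Functions (Varna, 1987), Sofia, 1988.

[16] Mendelson, S., A remark on the diameter of random sections of convex bodies, arXiv:1312.3608.

[17] Pisier, G., Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980–1981, École Polytechnique, Palaiseau.

[18] Tropp, J. A., Convex recovery of a structured signal from independent random linear measurements, arXiv:1405.1102.
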